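\documentclass[11pt]{elsarticle}

\usepackage{amsmath,amssymb,latexsym}
\usepackage{a4wide}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\def\bp{\noindent{\it Proof.}\ }
\def\ep{\hfill $\Box$\medskip}
\def\R{{\mathbb R}}
\def\E{{\mathrm E}}
\def\P{{\mathrm P}}
\def\eps{\varepsilon}
\def\Eff{{\mathcal E}}
\def\Ineff{{\mathcal I}}
\def\Reg{{\mathcal C}}
\def\Ent{{\mathcal H}}
\def\dist{{\mathrm{dist}}}

\begin{document}

\begin{frontmatter}

\title{On the throughput of flow-aware CSMA in heavy traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Flow-aware CSMA, in which every flow has its own backoff timer, is known to be stable throughout the interior of the capacity region. We study the throughput of flows at load $1-\eps$, assuming Poisson arrivals, exponential flow sizes and time-scale separation. For every finite conflict graph and every fixed traffic direction, we prove that the logarithms of the numbers of flows stay within $O(1)$ of $\log(1/\eps)$ times the optimal set of an explicit linear program. When this program has a unique solution $a$, the mean throughput at link $k$ is of order exactly $\eps^{a_k}$. This covers almost every direction on every graph and every direction on chordal graphs; on a uniformly loaded tree, $a_k$ is the degree of link $k$. When a single capacity constraint is critical and involves all links, we also obtain the exact constants and the limit distribution, which is either gamma or deterministic.
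\end{abstract}

\end{frontmatter}

\section{Introduction}

Standard CSMA (Carrier Sense Multiple Access) wastes part of the capacity of a wireless network. Bonald and Feuillet \cite{bf10} showed that this loss disappears when the algorithm is run by each flow: the number of flows is then stable for all traffic intensities in the interior of the capacity region. Stability, however, says nothing about how long a transfer lasts. In \cite{bf10}, the mean throughput of a flow is computed for an isolated link and simulated for four small networks, and its analysis in general is left open.

The question matters most near capacity, since this is where the algorithm is meant to improve on standard CSMA. At load $1-\eps$, the mean throughput on an isolated link is of order $\eps$, as in a processor-sharing queue. One might expect the same of all congested links in a network. This is false. Consider a link in conflict with three others that do not conflict with each other, all with the same traffic. We shall see that the throughput is of order $\eps$ on the outer links and of order $\eps^3$ on the central link. To compete with three links that can transmit together, the central link must hold about as many flows as the {\it product} of their numbers of flows.

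Our main result describes this phenomenon for any conflict graph and any traffic direction, in the Markovian model of \cite{bf10}. We define a linear program with one variable per link and one constraint per schedule. We prove that, up to factors of order one, there are $\eps^{-a_k}$ flows at link $k$ for some optimal solution $a$, and we bound all moments accordingly. This determines the order of the traffic-weighted geometric mean of the numbers of flows in all cases. It determines the order of the mean throughput at link $k$ whenever all optimal solutions agree on $a_k$. They agree on all links for almost every direction on every graph, for every direction on chordal graphs, and for all networks simulated in \cite{bf10}. The multiplicative constants depend on the network and on the direction.

It follows that flow-aware CSMA matches the order $\eps$ of maximal weight scheduling in all directions only if the conflict graph is a disjoint union of cliques. On the positive side, a link that is not involved in any critical constraint keeps a throughput of order one, however congested its neighbors are.

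We review related work in the next section and describe the model in Section \ref{sec:model}. The main result and its consequences are given in Section \ref{sec:main}. The proof occupies Sections \ref{sec:collapse} and \ref{sec:work}. Section \ref{sec:limit} gives exact asymptotics for a single critical constraint involving all links, and Section \ref{sec:conclusion} lists what remains open.

\section{Related work}

Maximal weight scheduling \cite{te92} and adaptive CSMA \cite{jw10} both achieve the capacity region. Flow-aware CSMA does so without any adaptation mechanism \cite{bf10}. This has been extended to several channels \cite{bf12}, and a discrete-time analogue has been studied in continuous space \cite{bbl10}. We keep the time-scale separation assumption of \cite{bf10}. It is a real restriction: without it, aggressive queue-based random access can be unstable \cite{gbw14}. The Lyapunov argument of \cite{bf10} bounds the mean {\it logarithm} of the number of flows by $O(1/\eps)$. We show that the true order is $\log(1/\eps)$.

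The heavy-traffic theory of maximal weight scheduling and of fair bandwidth sharing rests on state space collapse at the single scale $1/\eps$, see \cite{es12,kklw09,sw12}. Less is known for CSMA. Bouman, Borst and van Leeuwaarden \cite{bbl13} give lower bounds on delays. The closest work is that of Castiel, Borst, Miclo, Simatos and Whiting \cite{cbmsw21}, who obtain a deterministic heavy-traffic limit for queue-based CSMA. They do not assume time-scale separation, but their conflict graph is complete and their activity factors are small powers of the queue lengths; see also \cite{c20} for fluid limits. Robert and V\'eber \cite{rv15} showed that logarithmic weights can produce queues of different polynomial orders, in a model with a single resource.

A natural heuristic consists in replacing the random attempt rates by the fixed rates that exactly carry the traffic \cite{jw10}. These rates are explicit for chordal graphs \cite{vh17}, and their orders of magnitude agree with Proposition \ref{prop:ex}(b) below. The heuristic ignores fluctuations, which do not vanish in heavy traffic: it already gives the wrong constant for an isolated link.

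Our proof uses the entropy function of \cite{bf10} and an entropic version of the lifting map of \cite{kklw09,sw12}. The main obstacle is that a Lyapunov function mostly sees the most congested links, while the schedule depends on the logarithms of all numbers of flows. This resembles the permanence problem for reaction networks \cite{bh20,gms14}, with the added need for bounds that are uniform over widely different scales. We overcome it by a pigeonhole argument on last-exit times, which we have not seen elsewhere.

\section{Model}
\label{sec:model}

\paragraph{Wireless network}
The $K$ links are the vertices of a conflict graph. A {\it schedule} is an independent set $S$ of this graph, possibly empty. We measure the data of each link in units of transmission time, so that all physical rates equal 1. The {\it capacity region} $\Reg$ is the convex hull of the indicator vectors $1_S$ of the schedules. For $v\in\R^K$, we write $v(S)=\sum_{k\in S}v_k$.

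\paragraph{Flow-level dynamics}
Link $k$ receives flows as a Poisson process of rate $\lambda_k$. Their sizes are exponential with mean $\sigma_k>0$, and $\rho_k=\lambda_k\sigma_k$. Let $\alpha_k>0$ be the mean packet transmission time divided by the mean backoff time of a flow at link $k$. With $x_k$ flows at link $k$, flow-aware CSMA uses schedule $S$ with probability $p_S(x)$ and serves link $k$ at rate $\phi_k(x)$, where
$$
p_S(x)={1\over Z(x)}\prod_{k\in S}\alpha_kx_k,\qquad
Z(x)=\sum_S\prod_{k\in S}\alpha_kx_k,\qquad
\phi_k(x)=\sum_{S\ni k}p_S(x).
$$
Thus $x_k$ increases by one at rate $\lambda_k$ and decreases by one at rate $\phi_k(x)/\sigma_k$. By \cite[Theorem 1]{bf10}, this Markov process is positive recurrent if $\rho$ is in the interior of $\Reg$. Let $X$ have its stationary distribution. Then $\E\phi(X)=\rho$. The {\it mean throughput} at link $k$, that is, the mean flow size divided by the mean flow duration, is
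$$
\gamma_k={\rho_k\over \E X_k}.
$$

\paragraph{Heavy traffic}
A {\it direction} is a boundary point $r$ of $\Reg$ with positive coordinates. We fix the graph, $\alpha$, $\sigma$ and $r$, and let
$$
\rho=(1-\eps)r,\qquad \ell=\log(1/\eps),\qquad \eps\to0.
$$
The letters $c,C$ denote positive constants that depend only on the fixed data and may change from line to line; $C_q$ may also depend on $q$. We write $f\asymp f'$ if $cf'\le f\le Cf'$. All estimates are for sufficiently small $\eps$. We denote by $|\cdot|$ the maximum norm, by $|\cdot|_1$ the sum norm and by $\|\cdot\|_q$ the $L^q$ norm. Logarithms and exponentials of vectors, and products such as $\sigma y$, are taken coordinatewise.

\section{Throughput performance}
\label{sec:main}

\paragraph{Linear program}
Call a schedule {\it efficient} if it has positive weight in some representation of $r$ as a convex combination of schedules, and {\it inefficient} otherwise. Let $\Eff$ and $\Ineff$ be the corresponding sets. Define the {\it deficit} of schedule $S$ by
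$$
\Delta_S(v)=r\cdot v-v(S),\qquad v\in\R^K,
$$
and let
$$
W=\{w:\ \Delta_S(w)=0\ \ \forall S\in\Eff\},\qquad
U=\{a\in W:\ \Delta_S(a)\ge1\ \ \forall S\in\Ineff\}.
$$
The linear program is
\begin{equation}\label{eq:lp}
\nu=\min\{r\cdot a:\ a\in U\}.
\end{equation}
We denote its optimal set by $U^*$, and the minimum and maximum of $a_k$ over $U^*$ by $a_k^-$ and $a_k^+$.

The constraints have a simple interpretation. Suppose that $x_k$ is of order $\eps^{-a_k}$. The equalities say that all efficient schedules are used with probability of order one. The inequalities say that the others are used with probability $O(\eps)$. The main point to prove is that the network selects, among these vectors $a$, one that minimizes $r\cdot a$.

\begin{lemma}\label{lem:lp}
The set $U^*$ is a non-empty polytope, and every subset of an inefficient schedule is inefficient. There is a set $B$ of links, called {\em congested}, with the following properties. If $k\notin B$, then $w_k=0$ on $W$. If $k\in B$, then there is $S\in\Ineff$ such that $w_k=\Delta_S(w)$ on $W$; in particular, $a_k\ge1$ on $U$.
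\end{lemma}
\bp
The efficient schedules are the vertices of the smallest face of $\Reg$ containing $r$. A large multiple of a vector exposing this face belongs to $U$. Since $r_k>0$, link $k$ belongs to an efficient schedule $S_k$, and $w_k=\Delta_{S_k\setminus\{k\}}(w)$ on $W$. Let $B$ be the set of $k$ for which $S_k\setminus\{k\}$ is inefficient. It has the stated properties. In particular $U\subset\R_+^K$, so the objective has bounded sublevel sets in $U$. Finally, if $S'\subset S\in\Ineff$ and $a\in U$, then $\Delta_{S'}(a)\ge\Delta_S(a)\ge1$.
\ep

\paragraph{Main result}
The following theorem is proved in Sections \ref{sec:collapse} and \ref{sec:work}.

\begin{theorem}\label{th:main}
For any conflict graph and any direction $r$, we have for all sufficiently small $\eps$:
\begin{equation}\label{eq:main1}
\E\exp\big(c\,\dist(\log(1+X),\,\ell\,U^*)\big)\le C,
\end{equation}
and, for all links $k$ and all $q\ge1$,
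\begin{equation}\label{eq:main2}
c\,\eps^{-a_k^-}\le \E X_k\le\|X_k\|_q\le C_q\,\eps^{-a_k^+}.
\end{equation}
In particular, $\sum_kr_k\E\log(1+X_k)=\nu\ell+O(1)$. If all optimal solutions of (\ref{eq:lp}) have the same coordinate $a_k$, then
$$
\gamma_k\asymp\eps^{a_k}.
$$
\end{theorem}

The last statement always applies to $k\notin B$, with $a_k=0$. Note also that (\ref{eq:lp}) involves neither $\alpha$ nor $\sigma$. When its solution is unique, no fixed choice of backoff times can change the exponents.

\paragraph{Examples}
The program can often be solved by hand.

\begin{prop}\label{prop:ex}
The program (\ref{eq:lp}) has a unique solution $a$ in each of the following cases.
\begin{enumerate}
\item[(a)] The vector $r$ is in the relative interior of a facet of $\Reg$, as it is for almost every direction. Then $a$ is the outer normal of this facet, scaled so that the smallest positive deficit is 1.
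\item[(b)] The graph is chordal and $r$ is arbitrary. Then $a_k$ is the number of cliques $Q\ni k$ such that $r(Q)=1$.
\item[(c)] The graph is vertex-transitive and all $r_k$ are equal. Then $a_k=1$ for all $k$.
\end{enumerate}
\end{prop}
\bp
In case (a), $W$ is the line spanned by $a$, and $U=\{ta:t\ge1\}$.

In case (b), the graph is perfect, so $\Reg$ is defined by non-negativity and the clique constraints \cite{ch75,go80}. The cliques with $r(Q)=1$ are maximal, and their indicators span $W$. For $w=\sum_Qc_Q1_Q$, with the sum over these cliques, we have $r\cdot w=\sum_Qc_Q$ and $\Delta_S(w)=\sum_{Q:Q\cap S=\emptyset}c_Q$. A schedule is efficient if and only if it meets all these cliques. It thus suffices to find, for each maximal clique $Q$, a schedule that misses $Q$ and meets all other maximal cliques: the constraints then reduce to $c_Q\ge1$. The maximal cliques of a chordal graph can be arranged in a tree so that those containing any given link form a subtree \cite{go80}. Explore this tree from the root $Q$, starting with $S=\emptyset$. Whenever a clique other than $Q$ does not yet meet $S$, add to $S$ one of its links that is not in its parent. This link belongs to no earlier clique, so the resulting set has the required properties.

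In case (c), $r$ is the average of all schedules of maximum size, and these are the efficient schedules. Hence $(1,\ldots,1)\in U$, all links are congested, and Lemma \ref{lem:lp} shows that this vector is the least element of $U$.
\ep

On a tree with at least two links and equal traffic intensities, we get $\gamma_k\asymp\eps^{\deg(k)}$. Table \ref{tab} gives the result for the networks simulated in \cite{bf10}.

\begin{table}[h]
\begin{center}
\begin{tabular}{ll}
\hline
Conflict graph & Orders of the mean throughputs\\
\hline
3-link line & $\eps,\ \eps^2,\ \eps$\\
4-link line & $\eps,\ \eps^2,\ \eps^2,\ \eps$\\
4-link star & $\eps^3$ at the center, $\eps$ elsewhere\\
Square & $\eps$ at all links\\
\hline
\end{tabular}
\caption{\label{tab}Mean throughput at load $1-\eps$, for equal traffic intensities.}
\end{center}
\end{table}

Large exponents also occur on open sets of directions. Consider a ring of $2n+1$ links and a hub in conflict with all of them. The hub alone and the $2n+1$ largest schedules of the ring span a facet, whose normal is 1 on the ring and $n$ at the hub. In its relative interior, the throughput of the hub is of order $\eps^n$.

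\paragraph{Suboptimality}
Under the centralized policy that maximizes $x(S)$, the function $\sum_k\sigma_kx_k^2/2$ has drift at most $C-\eps\, r\cdot x$. This policy therefore gives $\gamma_k\ge c\eps$ at all links, for any graph and direction.

\begin{prop}
If the conflict graph is a disjoint union of cliques, then flow-aware CSMA gives $\gamma_k\ge c\eps$ at all links in every direction. For any other graph, there are a direction and a link for which $\gamma_k\le C\eps^2$.
\end{prop}
\bp
The first claim follows from Proposition \ref{prop:ex}(b). Any other graph has an induced path, say $1,2,3$. Start from $v=(1,2,1,0,\ldots,0)$ and raise $v_4,\ldots,v_K$ in turn as far as possible subject to $\max_Sv(S)=2$. Every link then belongs to a schedule with $v(S)=2$. The average $r$ of these schedules is a direction, and they are its efficient schedules. Since $v\in W$, links 1 and 3 are congested. Since $\{2\}$ and $\{1,3\}$ are efficient, $a_2=a_1+a_3\ge2$ on $U$. We conclude by (\ref{eq:main2}).
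\ep

\section{State space collapse}
\label{sec:collapse}

The first part of the proof shows that $\log(1+X)$ stays close to $W$.

\paragraph{Notation}
Multiplying $\sigma$ by a constant while keeping $\rho$ fixed only changes the unit of time, so we assume that $\sum_k2/\sigma_k\le1$. Then the law of $X$ is stationary for the discrete-time chain whose transition probabilities are the rates of Section \ref{sec:model}. Let $(X_t)_{t\in{\mathbb Z}}$ be this stationary chain. We write
$$
y=1+x,\qquad u=\log y,\qquad g(u)=\max_Su(S)-r\cdot u\ge0,\qquad d=1+g(u),
$$
and a subscript $t$ denotes the value in state $X_t$. Thus
\begin{equation}\label{eq:dyn}
\sigma(y_{t+1}-y_t)=\rho-\phi_t+\xi_t,
\end{equation}
where the $\xi_t$ are bounded martingale differences. Over $n$ steps, $u_t$ moves by at most $\log(1+n)$. In one step, $g(u_t)$ changes by less than 1. When a window length $n$ is given, $\sum_t$ stands for the sum over $-n\le t\le-1$, and $M_n=\sum_t\xi_t$.

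Removing from $S$ the links without flows gives a schedule of weight $\asymp e^{u(S)}$. In view of Lemma \ref{lem:lp}, we deduce that
\begin{equation}\label{eq:Z}
Z(x)\asymp\max_Se^{u(S)},\qquad
\sum_{S\in\Ineff}p_S(x)\asymp e^{-g(u)}\max_{S\in\Ineff}e^{-\Delta_S(u)}.
\end{equation}
With $\Ent$ denoting entropy, we have
\begin{equation}\label{eq:gibbs}
\sum_{k:x_k>0}\phi_k(x)\log(\alpha_kx_k)=\log Z(x)-\Ent(p(x)).
\end{equation}
Hence $(\phi(x)-r)\cdot u\ge g(u)-C$. Since $\phi(x)\in\Reg$, it follows that
\begin{equation}\label{eq:sub}
(\phi(x)-r)\cdot(u-u')\ge g(u)-g(u')-C\qquad\mbox{for all }u'\in\R^K.
\end{equation}

\paragraph{Two tools}
Hoffman's theorem \cite{h52} states that for each real matrix $A$ there is a constant $H$ with the following property. If the system $Av\le b$ has a solution, then for every $v_0$ it has a solution with $|v-v_0|_1\le H|(Av_0-b)^+|$. We only use matrices whose rows are deficits or coordinates, up to sign; note that $r\cdot v=\Delta_\emptyset(v)$. We fix a constant $H\ge1$ valid for all of them, and set $\delta=1/(4H)$.

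The second tool is the following lemma. It will be applied to successive points of a path approaching $y$. It says that, for some pair of these points, going back from the later one towards the earlier one is nearly useless for reaching $y$.

\begin{lemma}\label{lem:sign}
Let $J=9^K+1$. Consider vectors $y,y^1,\ldots,y^J$, let $D^j=\sigma(y-y^j)$, and let $(\beta_j)$ and $(\beta'_j)$ be two sequences of positive numbers. There exist $i<j$ such that, for every vector $v$ satisfying
\begin{equation}\label{eq:signs}
v_k(y^i_k-y^j_k)\ge0\qquad\mbox{for all }k,
\end{equation}
we have
$$
|D^j|\le\beta_i\ \Rightarrow\ v\cdot D^j\le\beta_j|v|_1,\qquad
|D^j|\le\beta'_i\ \Rightarrow\ v\cdot D^j\le\beta'_j|v|_1.
$$
\end{lemma}
\bp
For each $j$ and $k$, record whether $D^j_k$ is above $\beta_j$, below $-\beta_j$ or in between, and likewise for $\beta'_j$. Two indices $i<j$ have the same records. Suppose that $|D^j|\le\beta_i$. If $D^j_k>\beta_j$, then $D^i_k>\beta_i\ge D^j_k$, so that $y^i_k<y^j_k$ and $v_kD^j_k\le0$. The case $D^j_k<-\beta_j$ is symmetric. Any other coordinate contributes at most $\beta_j|v_k|$. The same argument applies to $\beta'$.
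\ep

\paragraph{A crude bound}
We first exclude exponentially large states.

\begin{lemma}\label{lem:crude}
There is a constant $A\ge1$ such that $\|1+X_k\|_q\le C_qe^{A/\eps}$ for all $k$ and $q\ge1$.
\end{lemma}
\bp
Let $F(y)=1+\sum_k\sigma_k(y_k\log y_k-y_k+1)\ge c|y|$. Its increments are at most $C(1+|u|)$ in absolute value and satisfy
\begin{equation}\label{eq:F}
F(y_{t+1})-F(y_t)\le u_t\cdot\sigma(y_{t+1}-y_t)+C.
\end{equation}
By (\ref{eq:sub}) with $u'=0$, the drift of $F^{q+1}$ is at most
$$
(q+1)F^q\big(C-\eps\,r\cdot u+C_q(1+|u|)^2/F\big).
$$
This is at most $-F^q$ if $|y|\ge\max(e^{C'/\eps},C'_q)$, for suitable constants $C',C'_q$, and at most $C_qe^{2C'q/\eps}$ otherwise. The comparison theorem \cite[Theorem 14.3.7]{mt93} gives $\E F^q\le C_qe^{2C'q/\eps}$.
\ep

Let $N=\lceil e^{2A/\eps}\rceil$. Call an event {\it negligible} if its probability is at most $C_qN^{-q}$ for all $q$. By Lemma \ref{lem:crude} and the Cauchy--Schwarz inequality, such an event contributes $O(1)$ to every moment of $|y_0|/\eps$. Moreover, the complement of
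$$
\Omega_0=\{|y_t|\le N\mbox{ for all }-2N^3\le t\le0\}
$$
is negligible.

\paragraph{Collapse}
Say that the window of length $n$ ending at time 0 is {\it bad} if
$$
|M_n|>n^{2/3}\qquad\mbox{or}\qquad\sum_t(u_t-u_{-n})\cdot\xi_t>n.
$$
Windows ending at time $t$ are treated by translation, and $I_{t,n}$ is the indicator that such a window is bad. By Azuma's inequality, for all $q$,
\begin{equation}\label{eq:bad}
\P(I_{t,n}=1\mid X_s,\ s\le t-n)\le C_qn^{-q}.
\end{equation}
Let $\tau_t$ be the largest $n\le N^2$ such that $I_{t,n}=1$, with $\tau_t=0$ if there is none.

\begin{prop}\label{prop:collapse}
On $\Omega_0$, we have $d_t\le C\log(2+\tau_t)$ for all $-N^3\le t\le0$. Consequently, $\E e^{qd_0}\le C_q$ for all $q$.
\end{prop}
\bp
The second claim follows from the first and (\ref{eq:bad}). To prove the first, we take $t=0$ and only use the bound $|y_s|\le N$ for $-N^2\le s\le0$. If $\tau_0=N^2$, this bound suffices, so assume that $\tau_0<N^2$.

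Let $\tau_0<n\le N^2$. By (\ref{eq:F}) and the convexity of $F$,
$$
0\le\sum_t(u_t-u_{-n})\cdot\sigma(y_{t+1}-y_t)+Cn .
$$
The window is not bad and $\eps\log(1+n)\le C$, so (\ref{eq:dyn}) gives $\sum_t(u_t-u_{-n})\cdot(\phi_t-r)\le Cn$. Using (\ref{eq:sub}), we get for all $v\in\R^K$:
\begin{equation}\label{eq:P1}
\sum_t\big(g(u_t)-g(u_{-n}+v)\big)\le Cn+v\cdot\big(\sigma(y_0-y_{-n})-M_n+\eps nr\big).
\end{equation}
For $n=N^2$ and $v=-u_{-n}$, the right-hand side is at most $Cn$. Hence $g(u_t)\le C$ at some time in this window.

Let $s$ be a large constant. For $j=1,\ldots,J$, let $n_j$ be the least $n\ge0$ such that $g(u_{-n})\le j(s+1)$, so that $N^2\ge n_1\ge\cdots\ge n_J$. We claim that
\begin{equation}\label{eq:nJ}
n_J\le\max(\tau_0,\delta^{-3}).
\end{equation}
This implies the result, since $g(u_0)\le J(s+1)+C\log(1+n_J)$.

Suppose that (\ref{eq:nJ}) fails, and write $u^j=u_{-n_j}$. Then $g(u^j)\ge j(s+1)-1$, and $g(u_t)\ge g(u^j)$ for $-n_j\le t\le0$. Apply Lemma \ref{lem:sign} with $y=y_0$, $y^j=y_{-n_j}$ and $\beta_j=\beta'_j=\delta n_j$, and let $i<j$ be the resulting indices. Inequality (\ref{eq:P1}) with $n=n_i$ and $v=0$ gives $sn_j\le Cn_i$. Thus $|D^j|\le Cn_j\le\delta n_i$ if $s$ is large enough.

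Consider the linear system in $v$ formed by (\ref{eq:signs}) and
$$
-\Delta_S(u^j+v)\le g(u^j)-s\qquad\mbox{for all schedules }S.
$$
It is solved by $u^i-u^j$, and $v=0$ violates it by at most $s$. By Hoffman's theorem, it has a solution with $|v|_1\le Hs$. For this $v$ and $n=n_j$, inequality (\ref{eq:P1}) and Lemma \ref{lem:sign} give, when $\eps\le\delta$,
$$
sn_j\le Cn_j+Hs\,(\delta n_j+n_j^{2/3}+\eps n_j)\le Cn_j+{3\over4}sn_j.
$$
The constant $C$ does not depend on $s$, so this is a contradiction for large $s$.
\ep

\section{Workload dynamics}
\label{sec:work}

It remains to locate the state within $W$. By (\ref{eq:dyn}), the drift of the workload $w\cdot\sigma y$ is
\begin{equation}\label{eq:drift}
w\cdot(\rho-\phi(x))=\sum_{S\in\Ineff}p_S(x)\Delta_S(w)-\eps\,r\cdot w,\qquad w\in W.
\end{equation}
Its size is governed by
$$
z=\eps+\sum_{S\in\Ineff}p_S(x).
$$
Taking expectations in (\ref{eq:drift}) with $w\in U^*$ gives
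\begin{equation}\label{eq:Ez}
\E z_0\le(1+\nu)\eps.
\end{equation}

\paragraph{Lifting map}
Define the convex function
$$
\Psi(y)=\max_{w\in W}\Big(w\cdot\sigma y-\sum_k\sigma_ke^{w_k}\Big).
$$
Since $y$ is positive, the maximum is attained at a unique point $w(y)$, and $\sigma w(y)$ is a subgradient of $\Psi$ at $y$. Let $\hat y=e^{w(y)}$. The first-order condition says that $\sigma(y-\hat y)$ is orthogonal to $W$. Let $\Pi$ be the orthogonal projection onto $W$.

\begin{lemma}\label{lem:lift}
For all $y,y'$, we have $|w(y)-u|\le Cg(u)$ and $|\hat y-\hat y'|\le C|\Pi\sigma(y-y')|$.
\end{lemma}
\bp
For a positive vector $b$, let $\Pi_b$ be the projection onto $W$ that is orthogonal for the inner product $\sum_kb_kv_kv'_k$. By a theorem of Stewart \cite{s89} and Todd \cite{t90}, the norm of $\Pi_b$ is bounded independently of $b$.

By the mean value theorem, $\sigma(y-\hat y)=b\,(u-w(y))$ for some positive $b$. Hence $w(y)=\Pi_bu$ and $|w(y)-u|\le C\dist(u,W)$. The numbers $\Delta_S(u)$, $S\in\Eff$, are at least $-g(u)$, and a fixed combination of them with positive coefficients vanishes. They are thus bounded by $Cg(u)$ in absolute value, and so is $\dist(u,W)$.

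Similarly, $\sigma(\hat y-\hat y')=b\,(w(y)-w(y'))$ for some positive $b$. For all $v\in\R^K$, we get
$v\cdot\sigma(\hat y-\hat y')=\Pi_bv\cdot\sigma(\hat y-\hat y')=\Pi_bv\cdot\Pi\sigma(y-y')$.
\ep

For $w\in W$, define
$$
m(w)=\eps+\sum_{S\in\Ineff}e^{-\Delta_S(w)},\qquad
\Gamma(w)=r\cdot w-\nu\ell,\qquad
\Phi(w)=\Gamma(w)+{m(w)\over\eps},
$$
and $\omega(w)=\log(m(w)/\eps)\ge0$. For $a\in U^*$, we have $w+\omega(w)a\in\ell U$, so that $\Gamma\ge-\nu\omega$. Together with Hoffman's theorem, this gives
\begin{equation}\label{eq:Phi}
\Phi(w)\ge{m(w)\over2\eps}-C,\qquad
\dist(w,\ell U^*)\le C\big(\omega(w)+\Gamma(w)^+\big).
\end{equation}
A bound on $\Phi$ thus gives a bound on the distance to $\ell U^*$.

Write $w_t=w(y_t)$ and $\omega_t=\omega(w_t)$. By Lemma \ref{lem:lp},
\begin{equation}\label{eq:low}
\hat y_{t,k}\ge1/m(w_t)\quad\mbox{for }k\in B,\qquad \hat y_{t,k}=1\quad\mbox{for }k\notin B.
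\end{equation}
Since $|\hat y_{t+1}-\hat y_t|\le C$, we get $|w_{t+1}-w_t|\le C(m(w_t)+m(w_{t+1}))$. By (\ref{eq:Z}),
\begin{equation}\label{eq:temp}
z_t\le Cn^Cz_{t-n}\qquad\mbox{for all }n\ge1.
\end{equation}
Combining these facts with (\ref{eq:Z}) and Lemma \ref{lem:lift}, we find a constant $C_0$ such that
\begin{equation}\label{eq:C0}
\log p_{t,S}\le C_0d_t-\Delta_S(w_t),\qquad
m(w_t)\le e^{C_0d_t}z_t,\qquad
|w_{t+1}-w_t|\le e^{C_0d_t}z_t.
\end{equation}

\paragraph{A pathwise inequality}
For a window of length $n$ ending at time 0, let
$$
\theta_n=\sum_tz_t\ge\eps n,\qquad
D_n=\sigma(\hat y_0-\hat y_{-n}),\qquad
Q_n=\sum_t(w_t-w_{-n})\cdot\xi_t.
$$
By (\ref{eq:dyn}), (\ref{eq:drift}) and Lemma \ref{lem:lift},
\begin{equation}\label{eq:D}
|D_n|\le C(\theta_n+|M_n|).
\end{equation}
The next lemma, proved in the Appendix, collects the martingale estimates that we need.

\begin{lemma}\label{lem:noise}
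There is a random variable $T\ge1$, with $\|T\|_q\le C_q$ for all $q$, such that on $\Omega_0$, for all $1\le n\le N^3$,
$$
\sum_te^{C_0d_t}z_t\le C\theta_n+\eta_n,\qquad
|M_n|\le\eta_n,\qquad
|Q_n|\le(1+\omega_{-n})\eta_n,
$$
where $\eta_n=T\eps^{-1}(1+\eps^2n)^{2/3}$.
\end{lemma}

We write $\bar\eta_n=(1+\omega_{-n})\eta_n$. In the rest of this section, sums over $S$ are over $\Ineff$, and $0\log0=0$.

\begin{lemma}\label{lem:path}
On $\Omega_0$, for all $1\le n\le N^3$ and $v\in W$, we have with $w=w_{-n}+v$:
\begin{equation}\label{eq:P2}
\sum_t\Big(\sum_Sp_{t,S}\big(\log p_{t,S}+\Delta_S(w)\big)+\eps\Phi(w_t)-\eps\Gamma(w)\Big)
\le C(\theta_n+\bar\eta_n)+v\cdot D_n+|v|_1\eta_n.
\end{equation}
\end{lemma}
\bp
By convexity,
$$
w_{-n}\cdot\sigma(y_0-y_{-n})\le\Psi(y_0)-\Psi(y_{-n})\le\sum_tw_{t+1}\cdot\sigma(y_{t+1}-y_t).
$$
Using (\ref{eq:dyn}), the last bound in (\ref{eq:C0}) and Lemma \ref{lem:noise}, we get
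$$
\sum_t(w_{-n}-w_t)\cdot(\rho-\phi_t)\le C(\theta_n+\bar\eta_n).
$$
Add the identity $\sum_tv\cdot(\rho-\phi_t)=v\cdot(D_n-M_n)$, which holds because $v\in W$. By (\ref{eq:drift}), the left-hand side becomes
$$
\sum_t\Big(\sum_Sp_{t,S}\big(\Delta_S(w)-\Delta_S(w_t)\big)+\eps\Gamma(w_t)-\eps\Gamma(w)\Big).
$$
By (\ref{eq:C0}), replacing $-\Delta_S(w_t)$ by $\log p_{t,S}$ and $\Gamma(w_t)$ by $\Phi(w_t)$ increases this by at most $2\sum_te^{C_0d_t}z_t$. We conclude by Lemma \ref{lem:noise}.
\ep

We shall use two elementary inequalities. The first is $p\log(p/b)\ge p\log^+(p/b)-b/2$, for $p\ge0$ and $b>0$. The second follows by distinguishing whether $p_{t,S}\le e^Lb_S$: for all positive numbers $b_S$ and $L$,
\begin{equation}\label{eq:split}
\theta_n\le e^Ln\Big(\eps+\sum_Sb_S\Big)+{1\over L}\sum_t\sum_Sp_{t,S}\log^+{p_{t,S}\over b_S}.
\end{equation}

\paragraph{Proof of Theorem \ref{th:main}}
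We work on the event $\Omega_0\cap\{T\le\sqrt N\}$, whose complement is negligible. The plan is to show that $\Phi(w_t)$ was bounded at a recent time, and that the state has not moved far since.

\medskip\noindent{\it Step 1: a bound at some time.}
Apply (\ref{eq:P2}) with $n=N^3$ and $w=\ell a$, for some $a\in U^*$. Here $|v|_1$ and $\omega_{-n}$ are at most $C\log N$, while $|D_n|\le CN$ and $\eta_n\le2N^{5/2}$. Since $N^{5/2}\log N\le\eps N^3\le\theta_n$, the right-hand side is at most $C\theta_n$. As $\Delta_S(w)\ge\ell$ and $\Gamma(w)=0$, we obtain
$$
\sum_t\sum_Sp_{t,S}\log^+{p_{t,S}\over\eps}+\eps\sum_t\Phi(w_t)\le C\theta_n.
$$
Recall that $\Phi\ge-C$. Thus (\ref{eq:split}), with $b_S=\eps$ and a large constant $L$, gives $\theta_n\le C\eps n$. It follows that $\Phi(w_t)\le C$ for some $-N^3\le t<0$.

\medskip\noindent{\it Step 2: last-exit times.}
Let $R_1$ be a large constant and $R_{j+1}=R_j^3$. Until the end of Step 3, the constants $C$ do not depend on $R_1$. For $j=1,\ldots,J$, let $n_j$ now be the least $n\ge0$ such that $\Phi(w_{-n})\le R_j$. By Step 1, $N^3\ge n_1\ge\cdots\ge n_J$. Write
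$$
w^j=w_{-n_j},\qquad m^j=m(w^j),\qquad\theta^j=\theta_{n_j},\qquad b^j_S=e^{-\Delta_S(w^j)}.
$$
By (\ref{eq:Phi}), $m^j\le C\eps R_j$. If $n_j\ge1$, then (\ref{eq:P2}) with $n=n_j$ and $v=0$ yields
\begin{equation}\label{eq:rec}
\sum_t\sum_Sp_{t,S}\log^+{p_{t,S}\over b^j_S}+{n_jm^j\over2}+\eps\sum_t\big(\Phi(w_t)-\Phi(w^j)\big)\le C(\theta^j+\bar\eta_{n_j}).
\end{equation}
All terms on the left are non-negative. Combining this with (\ref{eq:split}) for a large constant $L$, we get
\begin{equation}\label{eq:theta}
\theta^j\le C(n_jm^j+\bar\eta_{n_j}).
\end{equation}

\medskip\noindent{\it Step 3: the last exit is recent.}
Let $n^*=\lceil C^*T^3\eps^{-2}\rceil$. Since $\omega(w^j)\le\log(CR_J)$, we can choose the constant $C^*$, depending on $R_1$, so that $n_j\ge n^*$ implies $\bar\eta_{n_j}\le\delta\eps n_j$. We claim that $n_J\le n^*$.

Suppose not. Then, by (\ref{eq:D}), (\ref{eq:rec}) and (\ref{eq:theta}), we have for all $j$:
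\begin{equation}\label{eq:good}
\eta_{n_j}\le\bar\eta_{n_j}\le\delta\eps n_j\le\delta\theta^j,\qquad
\theta^j\asymp n_jm^j,\qquad
|D_{n_j}|\le C\theta^j.
\end{equation}
By (\ref{eq:low}), the step following time $-n_j$ changes $w_t$ by at most $C\eps R_j$ when $\eps$ is small. It takes $\Phi$ above $R_j$, so $\Phi(w^j)\ge R_j-1$ for small $\eps$.

Apply Lemma \ref{lem:sign} with $y=\hat y_0$, $y^j=\hat y_{-n_j}$, $\beta_j=\delta\theta^j$ and $\beta'_j=\delta\eps n_j$, so that $D^j=D_{n_j}$. Let $i<j$ be the resulting indices. We distinguish two cases, using a large constant $s$ chosen before $R_1$.

\medskip\noindent{\it Case 1: $m^j\ge e^sm^i$.}
Apply (\ref{eq:split}) with $n=n_j$, $b_S=b^i_S$ and $L=s/2$, and bound the last sum by (\ref{eq:rec}) for the index $i$. This gives
$$
\theta^j\le e^{s/2}n_jm^i+C\theta^i/s\le Ce^{-s/2}\theta^j+C\theta^i/s.
$$
For large $s$, we deduce that $|D^j|\le\delta\theta^i$. Consider the system formed by (\ref{eq:signs}) and
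$$
v\in W,\qquad \Delta_S(w^j+v)\ge s-\log m^j\quad\mbox{for all }S\in\Ineff.
$$
It is solved by $w^i-w^j$, and $v=0$ violates it by at most $s$. It thus has a solution with $|v|_1\le Hs$. Insert this solution in (\ref{eq:P2}), with $n=n_j$. By Lemma \ref{lem:sign} and (\ref{eq:good}), the right-hand side is at most $C\theta^j+s\theta^j/2$. Since $\Phi(w_t)\ge\Phi(w^j)\ge\Gamma(w^j)$, the left-hand side is at least
$$
s(\theta^j-\eps n_j)-Cn_jm^j-Hs\eps n_j.
$$
Now $\eps n_j\le n_jm^i\le Ce^{-s}\theta^j$. Dividing by $\theta^j$ gives $s/2\le C+Cse^{-s}$, which is false for large $s$. We fix such an $s$.

\medskip\noindent{\it Case 2: $m^j<e^sm^i$.}
Then $m^*=\max(m^i,m^j)\le C\eps R_i$, and therefore $\theta^i\le C\eps n_iR_i$ and $\theta^j\le C\eps n_jR_i$. The third term of (\ref{eq:rec}) for the index $i$ gives $n_j(R_j-1-R_i)\le Cn_iR_i$. As $R_j\ge R_i^3$, we get for large $R_1$:
$$
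|D^j|\le C\eps n_jR_i\le C\eps n_i/R_i\le\delta\eps n_i.
$$
Moreover, $\Gamma(w^j)-\Gamma(w^i)\ge R_j-CR_i\ge R_j/2$. Consider the system formed by (\ref{eq:signs}) and
$$
v\in W,\qquad r\cdot v\le-R_j/2,\qquad\Delta_S(w^j+v)\ge-\log m^*\quad\mbox{for all }S\in\Ineff.
$$
It is solved by $w^i-w^j$, and $v=0$ violates it by $R_j/2$. It thus has a solution with $|v|_1\le HR_j/2$. For this solution and $n=n_j$, inequality (\ref{eq:P2}), Lemma \ref{lem:sign} and (\ref{eq:good}) give
$$
\eps n_jR_j/2-Cn_jm^*\le C\theta^j+\eps n_jR_j/4.
$$
Hence $R_j\le CR_i$, which is false for large $R_1$. This proves the claim, and we fix $R_1$.

\medskip\noindent{\it Step 4: conclusion.}
Since $n_J\le n^*$, both $n_Jm^J$ and $\bar\eta_{n_J}$ are at most $CT^3/\eps$. By (\ref{eq:D}) and (\ref{eq:theta}),
$$
|\hat y_0-\hat y_{-n_J}|\le CT^3/\eps,
$$
which is also true if $n_J=0$. By (\ref{eq:Phi}), there is a random $a\in U^*$ such that $|w^J-\ell a|\le C$. Since $a_k\ge1$ on $B$ and $\hat y_{0,k}=1$ outside $B$, we obtain
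\begin{equation}\label{eq:end}
\hat y_{0,k}\le CT^3\eps^{-a_k}\qquad\mbox{for all }k.
\end{equation}
By Lemma \ref{lem:lift}, $y_{0,k}\le Ce^{Cd_0}T^3\eps^{-a_k^+}$. The upper bound in (\ref{eq:main2}) then follows from Proposition \ref{prop:collapse} and Lemma \ref{lem:noise}.

Inequality (\ref{eq:end}) also gives $\Gamma(w_0)\le C\log(2T)$. By (\ref{eq:Phi}), (\ref{eq:C0}) and Lemma \ref{lem:lift},
$$
\dist(u_0,\ell U^*)\le C\big(d_0+\log(z_0/\eps)+\log T\big).
$$
In view of (\ref{eq:Ez}), H\"older's inequality yields (\ref{eq:main1}) for small $c$. The negligible event that we have excluded affects neither of these bounds.

Finally, (\ref{eq:main1}) shows that $1+X_k\ge c\eps^{-a_k^-}$ with probability at least $1/2$. This gives the lower bound in (\ref{eq:main2}) for $k\in B$. For $k\notin B$, it follows from $\E X_k\ge\E\phi_k(X)=\rho_k$.
\ep

\section{Exact asymptotics}
\label{sec:limit}

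Assume now that $r$ is in the relative interior of a facet whose normal $a$, scaled as in Proposition \ref{prop:ex}(a), has only positive coordinates. Then $a_k\ge1$ for all $k$, and $\nu=r\cdot a$. Let $p^*$ be the distribution of maximum entropy on the schedules among those with mean $r$. It is supported by $\Eff$, where it is proportional to $\prod_{k\in S}\zeta_k$ for some positive vector $\zeta$. This vector is unique up to the transformations $\zeta_k\mapsto\zeta_kt^{a_k}$, $t>0$. We normalize it by
$$
\sum_{S:\Delta_S(a)=1}\ \prod_{k\in S}\zeta_k=\nu\sum_{S\in\Eff}\prod_{k\in S}\zeta_k,
\qquad\mbox{and we let}\qquad
\kappa=\nu\,{\sum_k\sigma_k\zeta_k/\alpha_k\over\sum_k\sigma_kr_k}.
$$

\begin{theorem}\label{th:limit}
Under these assumptions, $(\eps^{a_k}\alpha_kX_k)_k$ converges in distribution, and with all moments, to $(\zeta_k\Theta^{a_k})_k$, where $\Theta$ is as follows.
\begin{enumerate}
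\item[(a)] If $a_k=1$ for all $k$, then $\Theta$ has the gamma density proportional to $t^\kappa e^{-\kappa t}$, and
$$\gamma_k\sim{\kappa\over1+\kappa}\,{\alpha_kr_k\over\zeta_k}\,\eps.$$
\item[(b)] Otherwise $\Theta=1$, and $\gamma_k\sim(\alpha_kr_k/\zeta_k)\,\eps^{a_k}$.
\end{enumerate}
\end{theorem}

We defer the proof to the Appendix. As an illustration, take $\alpha_k=1$ and equal traffic intensities. For an isolated link, we recover the value $\eps/2$ found in \cite{bf10}. For a ring of five links, $\zeta_k=1/2$ and $\kappa=5/2$, so that $\gamma_k\sim4\eps/7$. If a hub is added to this ring, the limit becomes deterministic, and the mean throughput is equivalent to $4\eps/5$ on the ring and to $28\eps^2/25$ at the hub.

\section{Conclusion}
\label{sec:conclusion}

Flow-aware CSMA reaches capacity by letting the numbers of flows grow until inefficient schedules become rare. The linear program (\ref{eq:lp}) measures the cost of this mechanism in terms of throughput.

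When the optimal solutions differ at some link, Theorem \ref{th:main} only brackets the exponent of that link. For the complete bipartite graph $K_{2,3}$ with equal traffic intensities, for instance, it gives the exponent 1 on the larger side. On the smaller side it only gives $a_1+a_2=3$ with $a_1,a_2\ge1$. We have not identified which optimal solution the network selects in such cases. Neither have we estimated how the constants depend on the size of the network, or treated non-exponential flow sizes.

\appendix

\section*{Appendix}

\section*{Proof of Lemma \ref{lem:noise}}

For each $n\ge1$, we construct a non-negative random variable $V_n$ with
$$
\|V_n\|_q\le C_q\sqrt n\log(2+\eps^2n),
$$
such that the three inequalities hold for all window lengths $n'\le\min(n,N^3)$, with $V_n$ in place of $\eta_{n'}$. The lemma then follows with
$$
T=1+2\eps\sum_{i\ge0}2^{-2i/3}\,V_{\lceil2^i\eps^{-2}\rceil}.
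$$
We use the inequalities of Burkholder and Doob in the following form. If $n$ martingale differences have $L^q$ norms at most $b$, with $q\ge2$, then the largest absolute sum of consecutive terms has $L^q$ norm at most $C_qb\sqrt n$. In particular, $M_n^*=\max_{n'\le n}|M_{n'}|$ satisfies $\|M_n^*\|_q\le C_q\sqrt n$, which settles the second inequality.

For the first inequality, Proposition \ref{prop:collapse} and (\ref{eq:temp}) give on $\Omega_0$, for $-N^3\le t\le0$:
$$
e^{C_0d_t}z_t\le Cz_t+C\sum_{l\ge1}l^{C}z_{t-l}I_{t,l}.
$$
Fix $l$, and split $z_{t-l}I_{t,l}$ into its conditional mean given the past up to time $t-l$ and a centered term. By (\ref{eq:bad}) and since $z\le2$, the conditional means sum over a window of length $n'$ to at most $C_ql^{-q}(\theta_{n'}+2l)$, for any $q$. The centered terms form a martingale difference sequence along each residue class of $t$ modulo $l$. By (\ref{eq:bad}), their $L^q$ norms decay faster than any power of $l$. Summing over the $l$ classes and then over $l$ gives the first inequality, with an error term of $L^q$ norm at most $C_q\sqrt n$.

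For the third inequality, let $\Lambda=\log(2+\eps\max_{-n\le t\le0}|\hat y_t-\hat y_0|)$. By (\ref{eq:D}) and (\ref{eq:Ez}), we have $\E e^\Lambda\le C(1+\eps^2n)$, so that $\|\Lambda\|_q\le C_q\log(2+\eps^2n)$. Since $\omega_t\le C_0d_t+\log(z_t/\eps)$, we also have $\|\omega_t\|_q\le C_q$. By (\ref{eq:low}),
$$
|w_t-w_{-n}|\le C(\Lambda+\omega_t+\omega_{-n}),\qquad-n\le t\le0.
$$
Now write
$$
Q_{n'}=\sum_{t=-n'}^{-1}(w_t-w_{-n})\cdot\xi_t-(w_{-n'}-w_{-n})\cdot M_{n'}.
$$
The maximum over $n'\le n$ of the absolute value of the first term has $L^q$ norm at most $C_q\sqrt n\log(2+\eps^2n)$. The second term is bounded in absolute value by $(1+\omega_{-n'})\,C(1+\Lambda+\omega_{-n})M_n^*$. We take for $V_n$ the sum of this maximum, of $C(1+\Lambda+\omega_{-n})M_n^*$ and of the two previous error terms.
\ep

\section*{Proof of Theorem \ref{th:limit}}

Let $Y=1+X$. By Theorem \ref{th:main}, all $X_k$ tend to infinity in probability. Balancing the transitions between consecutive values of $X_k$ gives $\E[\phi_k(X)\log(\alpha_kX_k)]=\rho_k\E\log(\alpha_kY_k)$. Together with (\ref{eq:gibbs}), this yields
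$$
\E\sum_{S\in\Eff}p^*_S\log{p^*_S\over p_S(Y)}
=\E\Ent(p(X))-\Ent(p^*)+\E\log{Z(Y)\over Z(X)}-\eps\sum_kr_k\E\log(\alpha_kY_k).
$$
The last term is $O(\eps\ell)$. The ratio $Z(Y)/Z(X)$ is bounded and tends to 1 in probability. Moreover, $\E\Ent(p(X))\le\Ent(\E p(X))\le\Ent(p^*)+o(1)$, since every limit point of $\E p(X)$ has mean $r$. The mean relative entropy on the left therefore tends to 0. Hence $p(Y)\to p^*$ and $\phi(X)\to r$ in probability.

Comparing the probabilities of the efficient schedules, we see that the distance from $\log(\alpha Y)-\log\zeta$ to $W=\R a$ tends to 0 in probability. Thus there are positive random variables $\Theta_\eps$ such that, in probability,
$$
\alpha_kY_k=\zeta_k(\Theta_\eps/\eps)^{a_k}(1+o(1))\qquad\mbox{for all }k.
$$
By (\ref{eq:main1}), $\log\Theta_\eps$ is tight. Let $\Theta\in(0,\infty)$ be a limit in distribution along a subsequence. By the normalization of $\zeta$,
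$$
f_\eps:={1\over\eps}\sum_{S\in\Ineff}p_S(X)\Delta_S(a)={\nu\over\Theta_\eps}+o(1)\qquad\mbox{in probability}.
$$
Let $\bar a=\max_ka_k$ and $V=\eps^{\bar a}\,a\cdot\sigma Y$. Then $V=b\,\Theta_\eps^{\bar a}+o(1)$ in probability, with $b=\bar a\sum_{k:a_k=\bar a}\sigma_k\zeta_k/\alpha_k$.

Let $\psi$ be a smooth function whose derivative has compact support in $(0,\infty)$. The mean increment of $\psi(V)$ is zero. Using (\ref{eq:drift}) and Taylor's formula, and dividing by $\eps^{\bar a+1}$, we get
$$
\E\big[\psi'(V)(f_\eps-\nu)\big]+{\eps^{\bar a-1}\over2}\,\E\Big[\psi''(V)\sum_ka_k^2\sigma_k(\rho_k+\phi_k(X))\Big]=O(\eps).
$$
When $V$ is in the support of $\psi'$, the first-order condition for the lifting map shows that $w(Y)=(\ell+O(1))a$. Then $f_\eps\le Ce^{C_0d}$ by (\ref{eq:C0}), with $C$ depending on $\psi$. The first integrand is thus uniformly integrable by Proposition \ref{prop:collapse}, and we may pass to the limit.

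If $\bar a>1$, we obtain $\E[\psi'(b\Theta^{\bar a})(1/\Theta-1)]=0$ for all such $\psi$, so that $\Theta=1$. If $\bar a=1$, we obtain with $h(t)=\psi'(bt)$:
$$
\E\big[h'(\Theta)+\kappa(1/\Theta-1)h(\Theta)\big]=0.
$$
The law $\pi$ of $\Theta$ thus solves $\pi'=\kappa(1/t-1)\pi$ on $(0,\infty)$ in the sense of distributions, and is proportional to $t^\kappa e^{-\kappa t}dt$. Its mean is $(1+\kappa)/\kappa$. In both cases the limit does not depend on the subsequence. The moments converge by (\ref{eq:main2}), which gives the expressions for $\gamma_k$.
\ep

\begin{thebibliography}{99}

\bibitem{bf10} T. Bonald, M. Feuillet, On the stability of flow-aware CSMA, Performance Evaluation 67 (2010). arXiv:1003.5068.

\bibitem{bf12} T. Bonald, M. Feuillet, Performance of CSMA in multi-channel wireless networks, Queueing Systems 72 (2012). arXiv:1011.5317.

\bibitem{bh20} B. Boros, J. Hofbauer, Permanence of weakly reversible mass-action systems with a single linkage class, SIAM J. Appl. Dyn. Syst. 19 (2020).

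\bibitem{bbl10} N. Bouman, S. Borst, J. van Leeuwaarden, Stability of random admissible-set scheduling in spatially continuous wireless systems, arXiv:1012.3364.

\bibitem{bbl13} N. Bouman, S. Borst, J. van Leeuwaarden, Delay performance and mixing times in random-access networks, arXiv:1305.3774.

\bibitem{c20} E. Castiel, Fluid limits for queue-based CSMA with polynomial rates, homogenization and reflection, arXiv:2011.06397.

\bibitem{cbmsw21} E. Castiel, S. Borst, L. Miclo, F. Simatos, P. Whiting, Induced idleness leads to deterministic heavy traffic limits for queue-based random-access algorithms, Ann. Appl. Probab. 31 (2021). arXiv:1904.03980.

\bibitem{ch75} V. Chv\'atal, On certain polytopes associated with graphs, J. Combin. Theory Ser. B 18 (1975).

\bibitem{es12} A. Eryilmaz, R. Srikant, Asymptotically tight steady-state queue length bounds implied by drift conditions, Queueing Systems 72 (2012).

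\bibitem{gbw14} J. Ghaderi, S. Borst, P. Whiting, Queue-based random-access algorithms: fluid limits and stability issues, Stochastic Systems 4 (2014). arXiv:1302.5945.

\bibitem{go80} M. C. Golumbic, Algorithmic Graph Theory and Perfect Graphs, Academic Press, 1980.

\bibitem{gms14} M. Gopalkrishnan, E. Miller, A. Shiu, A geometric approach to the global attractor conjecture, SIAM J. Appl. Dyn. Syst. 13 (2014).

\bibitem{h52} A. J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952).

\bibitem{jw10} L. Jiang, J. Walrand, A distributed CSMA algorithm for throughput and utility maximization in wireless networks, IEEE/ACM Trans. Networking 18 (2010).

\bibitem{kklw09} W. N. Kang, F. P. Kelly, N. H. Lee, R. J. Williams, State space collapse and diffusion approximation for a network operating under a fair bandwidth sharing policy, Ann. Appl. Probab. 19 (2009).

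\bibitem{mt93} S. P. Meyn, R. L. Tweedie, Markov Chains and Stochastic Stability, Springer, 1993.

\bibitem{rv15} P. Robert, A. V\'eber, A stochastic analysis of resource sharing with logarithmic weights, Ann. Appl. Probab. 25 (2015).

\bibitem{sw12} D. Shah, D. Wischik, Switched networks with maximum weight policies: fluid approximation and multiplicative state space collapse, Ann. Appl. Probab. 22 (2012).

\bibitem{s89} G. W. Stewart, On scaled projections and pseudoinverses, Linear Algebra Appl. 112 (1989).

\bibitem{te92} L. Tassiulas, A. Ephremides, Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks, IEEE Trans. Automat. Control 37 (1992).

\bibitem{t90} M. J. Todd, A Dantzig--Wolfe-like variant of Karmarkar's interior-point linear programming algorithm, Oper. Res. 38 (1990).

\bibitem{vh17} B. Van Houdt, Explicit back-off rates for achieving target throughputs in CSMA/CA networks, IEEE/ACM Trans. Networking 25 (2017).

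\end{thebibliography}

\end{document}
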